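\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathsf{poly}}

\title{Learning Ising Models from Anonymous Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning an Ising model from one trajectory of the Glauber dynamics when the learner is \emph{never told which site flipped}. The first algorithms for learning from dynamics observed every update attempt [Bresler, Gamarnik, Shah, 2018], and it was recently shown that the successful flips suffice [Gaitonde, Moitra, Mossel, 2025]. These algorithms track each of the $n$ sites separately, whereas many systems can only be measured in aggregate.

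We show that a single scalar time series is enough. Take any Ising model on a connected bounded-degree graph, at any fixed temperature, and perturb its parameters by inverse-polynomial noise. From the total magnetization alone, we recover the graph exactly and all parameters accurately, up to renaming the sites, in time $n^{O(\log n\,\log^*n)}$. This is optimal up to the $\log^* n$ factor: every algorithm needs observation time $n^{\Omega(\log n)}$, and $2^{\Omega(n)}$ without the perturbation. Quasi-polynomial time still suffices if only the \emph{times} of the flips are recorded, and polynomial time suffices if flips are counted separately in $n^{0.01}$ random groups. The algorithm needs no mixing, and it also learns smoothed spin systems with arbitrary local update rules.
\end{abstract}

\tableofcontents

\section{Introduction}

The Ising model with symmetric interaction matrix $A$ and external fields $h$ is the distribution
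\[
\pi(x)\propto\exp\Big(\tfrac12x^TAx+h^Tx\Big),\qquad x\in\{-1,1\}^n .
\]
The nonzero entries of $A$ form its dependency graph $G$. Efficient algorithms recover $G$, $A$ and $h$ from independent samples \cite{Bre15,KM17}, but at low temperature there may be no efficient process that produces such samples. Bresler, Gamarnik and Shah \cite{BGS18} therefore proposed learning from a trajectory of the \emph{Glauber dynamics}, a standard model of how magnets and networks of agents evolve.

This raises the question of how much of the trajectory one has to see. In \cite{BGS18,DLVM21,GM24,GMM25a}, the learner sees the time, site and outcome of every update attempt. Gaitonde, Moitra and Mossel \cite{GMM25b} argued that attempts which change nothing are invisible in practice, and showed how to learn without them. Their learner receives the time and the site of each flip.

The site is often just as hard to observe. A magnetometer reports the total magnetization of a sample. An electrode on a patch of membrane reports how many ion channels are open. A sales record shows that someone switched products without saying who. In each case the flips are \emph{anonymous}. At equilibrium, aggregate data cannot determine the model: the law of $\sum_ix_i$ has $n$ degrees of freedom, while a connected model has at least $2n-1$ parameters. Dynamics might seem to help little, since the learner sees $n$ dependent streams of events merged into one and cannot attribute any of them.

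In this work, we show that anonymous flips nevertheless determine the whole model once its parameters are slightly perturbed, and we nearly pin down the cost of anonymity. In fact, the bare list of times at which something flipped is enough.

\subsection{Main Results}

Under the Glauber dynamics $(X^t)_{t\ge0}$, site $i$ flips at rate
\begin{equation}\label{eq:glauber}
c_i(x)=\tfrac12\Big(1-x_i\tanh\Big(h_i+\sum_{j\ne i}A_{ij}x_j\Big)\Big)
\end{equation}
when the configuration is $x$. The initial configuration is arbitrary and unknown. We use smoothed analysis \cite{ST04}. An adversary chooses a connected graph $G$ of maximum degree $d$, and parameters on $G$ with $|h_i|+\sum_j|A_{ij}|\le\lambda$ for all $i$. Each field and each edge coupling then receives an independent uniform perturbation in $[-\sigma,\sigma]$. We call the result a \emph{$\sigma$-smoothed Ising model}. Throughout, $d$ and $\lambda$ are arbitrary constants, on which the exponents below may depend.

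\begin{theorem}[Theorem \ref{thm:main}, specialized]\label{thm:mag}
There is an algorithm that observes only the magnetization $\sum_iX_i^t$, $t\le T$, of a $\sigma$-smoothed Ising model and, with probability at least $1-1/n$, recovers $G$ exactly and every entry of $(A,h)$ to within $\varepsilon$, up to one permutation of the sites. Both $T$ and the runtime are
\[
(n/\sigma)^{O(\log n\,\log^*n)}\cdot\poly(1/\varepsilon).
\]
\end{theorem}

Here $\log^*$ is the iterated logarithm. Our second result shows that this exponent is nearly optimal and that the perturbation cannot be dropped.

\begin{theorem}[Theorems \ref{thm:lb1} and \ref{thm:lb2}, informal]
Recovering $G$ up to isomorphism from the magnetization requires $T=n^{\Omega(\log n)}$, even for trees of maximum degree $3$ with $\sigma=1/\poly(n)$. Without smoothing, it requires $T=2^{\Omega(n)}$.
\end{theorem}

The hard instances have inverse-polynomial couplings, so the algorithm of \cite{GMM25b} learns them in polynomial time when sites are reported. The superpolynomial cost is thus due to anonymity alone.

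The same algorithm handles less and more informative records.

\begin{theorem}[Theorem \ref{thm:main}, specialized]\label{thm:times}
The conclusion of Theorem \ref{thm:mag} holds, up to a permutation and a choice of sign for each spin, in each of the following settings.
\begin{enumerate}
\item Only the times of the flips are observed. Then $T$ and the runtime are $(n/\sigma)^{O(\log^2n)}\poly(1/\varepsilon)$.
\item Each site is assigned independently and uniformly to one of $q$ groups, where $n^\gamma\le q\le n$ for a constant $\gamma>0$, and the time and group of each flip are observed. Then $T$ and the runtime are $\poly(n,1/\sigma,1/\varepsilon)$.
\end{enumerate}
\end{theorem}

The sign ambiguity is unavoidable, as replacing $x_i$ by $-x_i$ does not alter these records. All three upper bounds also hold for smoothed spin systems with arbitrary local flip rates, reversible or not, for which we recover the rates themselves.

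We leave open the $\log^*n$ gap, the optimal exponent when only times are observed, and lower bounds for constant $\sigma$. We have not optimized the dependence on $d$.

\subsection{Other Related Work}

\noindent\textbf{Learning Graphical Models from Dynamics.} Beyond the work cited above, Gaussian graphical models can now be learned from a Glauber trajectory without mixing \cite{SWMM26,TD26}. All of these results observe the site of each update. Wei and Lu \cite{WL26} learn the potentials shared by a system of particles from unlabeled positions, a setting with no hidden graph.

\medskip\noindent\textbf{Inference from Aggregate Signals.} Markov chains seen through a function of their state have long been studied as models of ion channels \cite{FR86}. Vanegas et al.\ \cite{VER21} and Requadt and Li \cite{RL26} identify interacting channels from their sum when the interaction itself acts only through the sum. Mossel and Sridhar \cite{MS24} find high-degree vertices in an epidemic by detecting jumps in the total infection rate. Jumps of the total rate are also our basic signal, but ours are far too small to detect individually. Our problem also resembles shotgun assembly \cite{MR19}, except that the local pieces are not given. We know of no earlier algorithm that provably recovers a general sparse interaction graph from its magnetization or its merged flip times.

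\medskip\noindent\textbf{Moment Methods and Smoothed Analysis.} Our observations form a hidden Markov model with $2^n$ states. Algorithms for overcomplete hidden Markov models \cite{SKLV17,BCPV19} take time at least linear in the number of states. We borrow from this literature the idea of proving linear independence by applying anticoncentration to one point at a time \cite{BCMV14,BCPV19}, and our counting lower bound is in the spirit of \cite{SKLV17}. Our spectral step is a variant of the matrix pencil method \cite{HS90,Moi15}. The locality of nested commutators is a standard tool in Hamiltonian learning; see, e.g., \cite{BLMT24}.

\section{Technical Overview}

\subsection{Prior Work and Challenges}

The algorithm of \cite{GMM25b} tests for an edge $ij$ by comparing the frequencies of short flip sequences such as $iijj$ and $jiij$. The underlying fact, which we also use, is that flips of non-interacting sites commute. But we cannot recognize these sequences, since we cannot tell whether two flips occurred at the same site. Regression methods \cite{GM24} are unavailable too, since we never see a configuration. We must first discover the sites.

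\subsection{Learning from Holding Times}

\noindent\textbf{Increments.} The time between flips is exponential with rate $R(x)=\sum_ic_i(x)$. A flip changes $R$ by an \emph{increment} that depends only on the site and the spins within distance two of it. After smoothing, the $\Theta(n)$ possible increments are distinct, so they could serve as names for the flips. A single increment cannot be measured, as it changes a rate of order $n$ by $O(1)$. However, a degree-$D$ moment of consecutive increments can be estimated in time $n^{O(D)}$.

\medskip\noindent\textbf{Commutator Statistics.} A polynomial that isolates one of $n$ numbers has degree $n-1$, which is too expensive. Looking at $K$ consecutive increments gives more polynomials, but also about $n^K$ possible outcomes. We therefore take a signed sum over reorderings of the $K$ flips, given by a nested commutator. This cancels every outcome except those that form a connected cluster in the graph. For a suitable nesting, only $nC^K$ outcomes remain, and we call them \emph{atoms}. Once $K\asymp\log n$, there are more monomials of degree $O(K)$ than atoms. The cancellation is an identity between matrices, so it needs neither mixing nor decay of correlations.

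\medskip\noindent\textbf{Isolating an Atom.} The main step is to find, for each atom, a low-degree polynomial that vanishes on all other atoms and is not too small on that one. The difficulty is that all atoms are functions of the same $O(n)$ random parameters. Atoms far from the target do not depend on its parameters, and a dimension count removes them all at once. To remove overlapping atoms, we repeat this argument on successively smaller blocks of coordinates. A block of length $s$ can exclude $2^{\Theta(s)}$ possibilities, so $O(\log^*n)$ scales suffice.

\medskip\noindent\textbf{Assembling the Model.} Given isolation, a spectral test lists the pairs of increments produced by consecutive flips of nearby sites. Two such pairs have the same sum exactly when they go around opposite sides of a square in the hypercube. This sorts the increments into sites. The weights of the atoms then reveal the local configurations and flip rates.

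\subsection{Lower Bounds}

For weak couplings, the rate of the next flip given the observed past is a symmetric analytic function of $(A,h)$, with bounds that do not depend on the length of the past. Observing for time $n^{k-2}$ therefore reveals little beyond the symmetric polynomials of degree at most $k$. On trees there are only $2^{O(k)}$ of these, which is too few to encode the tree unless $k=\Omega(\log n)$.

\section{Preliminaries}

\noindent\textbf{Notation.} We write $x^{\oplus S}$ for $x$ with the spins in $S$ flipped. Let $N(i)$ be the neighbors of $i$ in $G$, let $N[i]=N(i)\cup\{i\}$, and let $B(i)$ be the ball of radius two. These extend to sets by taking unions. We assume $d\ge2$ and put $b=d^2+1\ge|B(i)|$. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. Unmarked norms are Euclidean or spectral. Constants may depend on $d,\lambda,\kappa,\gamma$, and $n$ is sufficiently large. The learner knows these quantities and $\sigma$.

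\subsection{Smoothed Spin Systems}

A \emph{spin system} on $G$ is a continuous-time Markov chain on $\{-1,1\}^n$ in which site $i$ flips at a rate $c_i(x)\in[\kappa,1]$ that depends only on $x_{N[i]}$. Its total rate is $R(x)=\sum_ic_i(x)$.

\begin{assumption}\label{as}
The graph $G$ is connected with maximum degree at most $d$, and one of the following holds.
\begin{enumerate}
\item[(a)] The rates are \eqref{eq:glauber} for a $\sigma$-smoothed Ising model with $\sigma\le1$. Here $\kappa=\frac12e^{-2(\lambda+d+1)}$.
\item[(b)] Each rate $c_i(\eta)$, $\eta\in\{-1,1\}^{N[i]}$, is an arbitrary number in $[2\kappa,1-\kappa]$ plus an independent uniform perturbation in $[-\sigma,\sigma]$, where $\sigma\le\kappa$.
\end{enumerate}
\end{assumption}

\subsection{Moves and Observations}

A \emph{move} is a pair $e=(i,\xi)$ consisting of a site $i$ and a \emph{pattern} $\xi=\xi(e)\in\{-1,1\}^{B(i)}$. The chain makes this move when it flips $i$ from a configuration $x$ with $x_{B(i)}=\xi$. The \emph{rate} and \emph{increment} of the move are
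\[
c(e)=c_i(x),\qquad \phi(e)=R(x^{\oplus i})-R(x)=\sum_{j\in N[i]}\big(c_j(x^{\oplus i})-c_j(x)\big).
\]
Both depend only on $e$, and $|\phi(e)|\le d+1$. The \emph{direction} of $e$ is up if $\xi_i=-1$ and down otherwise. Its \emph{reverse} $\bar e=(i,\xi^{\oplus i})$ has increment $-\phi(e)$.

The learner sees the time and the \emph{mark} of each move. In the \emph{magnetization model}, the mark is the direction. In the \emph{timing model}, all marks are equal. In the \emph{pooled model}, the mark is the group of the site, with groups as in Theorem \ref{thm:times}. A tuple of moves $\omega=(e_1,\dots,e_k)$ has a \emph{mark word} and a vector of increments $\phi(\omega)\in\mathbb R^k$. It is \emph{simple} if its sites are distinct. Two tuples \emph{touch} if a site of one is at distance at most two from a site of the other.

\subsection{Linked Tuples and Atoms}

In the magnetization and timing models, let $K$ be the largest power of two that is at most $\log n/(4\log d)$. In the pooled model, let $K$ be the smallest power of two that is at least $2^{b+2}/\gamma$. Define powers of two
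\[
s_0=1,\qquad s_{j+1}=\min\big\{K,\ \max\{2s_j,\,2^{\lfloor\sqrt{s_j}\rfloor}\}\big\},
\]
stopping at $s_L=K$. Then $s_1=2$ and $L=O(\log^*K)$. Cut $\{1,\dots,K\}$ into consecutive intervals of length $s_j$, the \emph{blocks} of level $j$. Under inclusion, the blocks of all levels form a rooted tree.

\begin{definition}
Every single move is \emph{linked}. A tuple of length $s_{j+1}$ is \emph{linked} if it is a concatenation of linked tuples of length $s_j$, its \emph{children}, and every child after the first touches an earlier one.

An \emph{atom} of length $K$ is a linked $K$-tuple in which no site occurs more than $2^b$ times. An \emph{atom} of length $K+1$ is a tuple $(\omega,f)$ in which $\omega$ is an atom of length $K$ and the move $f$ touches $\omega$.
\end{definition}

The set of atoms depends on $G$ but not on the rates.

\begin{lemma}\label{lem:count}
At most $2^{O(s_j)}$ linked tuples of length $s_j$ contain a move at any given site. In particular, there are $n2^{O(K)}=\poly(n)$ atoms.
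\end{lemma}
\begin{proof}
Let $a_j$ be the maximum of this count over sites, so $a_0\le2^b$. Consider a linked tuple of length $s_{j+1}$ containing site $i$. Its $r=s_{j+1}/s_j$ children can be reordered so that the first contains $i$ and each later one touches an earlier one. There are $r!$ orders, and given its predecessors, each child contains one of at most $bs_{j+1}$ sites. Hence $a_{j+1}\le(bs_{j+1}^2a_j)^r$, which gives
\[
\frac{\log a_{j+1}}{s_{j+1}}\le\frac{\log a_j}{s_j}+\frac{\log(bs_{j+1}^2)}{s_j}=\frac{\log a_j}{s_j}+O(s_j^{-1/2}).
\]
The error terms have bounded sum because $s_j\ge2^j$.
\end{proof}

\section{Anticoncentration of Increments}

This section contains every use of the random perturbation in our upper bounds. We first rule out accidental coincidences among increments and their sums.

\begin{lemma}[Separation]\label{lem:sep}
There is $\Delta=(\sigma/n)^{O(1)}$ such that, with probability at least $1-1/(4n)$:
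\begin{enumerate}
\item The numbers $R(x^{\oplus S})-R(x)$, indexed by pairs $(S,x_{B(S)})$ with $|S|\in\{1,2\}$, differ pairwise by at least $\Delta$.
\item $|c_i(x)-c_i(x^{\oplus j})|\ge\Delta$ for all $x$, $i$ and $j\in N(i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $y=x^{\oplus S}$. In case (a) of Assumption \ref{as}, let $t_{j,\eta}=\tanh(h_j+\sum_{k\in N(j)}A_{jk}\eta_k)$. Then
\[
R(y)-R(x)=\tfrac12\sum_j\big(x_jt_{j,x_{N(j)}}-y_jt_{j,y_{N(j)}}\big).
\]
We claim that this formal combination of the symbols $t_{j,\eta}$ determines $(S,x_{B(S)})$. The coefficients of the symbols with first index $j$ sum to $x_j$ if $j\in S$, and to zero otherwise. This gives $S$ and $x_S$. For $j\in N[S]$ the $j$th term is nonzero, and any symbol in it displays $x$ on $N(j)\setminus S$. These sets cover $B(S)\setminus S$, which proves the claim.

Each difference in the lemma is therefore half of a nontrivial integer combination of $O(1)$ symbols. The $t_{j,\eta}$ are linearly independent functions of the parameters: only those with first index $j$ involve $h_j$, and for generic $A$ their poles in $h_j$ are distinct. Now clear denominators in the variables $e^{2h_j}$ and $e^{2A_{jk}}$. The difference becomes a nonzero integer polynomial of degree $O(1)$ in $O(1)$ variables, divided by a positive quantity that is $O(1)$. These variables are independent and bounded, with densities $O(1/\sigma)$. Apply Lemma \ref{lem:smallball} with $\beta=n^{-6}$ and take a union bound over the $O(n^4)$ differences.

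In case (b), $R(y)-R(x)=\sum_{j\in N[S]}(c_j(y_{N[j]})-c_j(x_{N[j]}))$ formally displays both $x$ and $y$ on $B(S)$. So each difference is a nonzero integer linear form in $O(1)$ rates, and we conclude in the same way.
\end{proof}

\begin{lemma}\label{lem:indep}
Let $e_1,\dots,e_r$ be moves at distinct, pairwise nonadjacent sites. After conditioning on all but $r$ suitable parameters, $\phi(e_1),\dots,\phi(e_r)$ are independent with densities $O(1/\sigma)$, and the increment of every move that touches none of them is fixed.
\end{lemma}
\begin{proof}
For each $e_l=(i,\xi)$, leave $h_i$ free in case (a), and $c_i(\xi_{N[i]})$ in case (b). This parameter affects only $c_i$, and hence only the increments of moves at sites of $N[i]$. Up to a fixed additive term, $\phi(e_l)$ equals $\xi_i\tanh(h_i+\sum_jA_{ij}\xi_j)$ in case (a) and $-c_i(\xi_{N[i]})$ in case (b). In both cases it is monotone in the free parameter, with derivative of magnitude $\Omega(1)$.
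\end{proof}

We can now prove the main result of this section.

\begin{proposition}[Isolation]\label{prop:iso}
There is an integer $D\ge K$ with $D=O(KL)$ such that the following holds with probability at least $1-1/(2n)$. The conclusions of Lemma \ref{lem:sep} hold, and for every atom $\omega$ there is a polynomial $p_\omega$ of degree at most $D$, whose coefficients form a unit vector, such that
\[
|p_\omega(\phi(\omega))|\ge(\sigma/n)^{O(D)}\qquad\text{and}\qquad p_\omega(\phi(\omega'))=0
\]
for every other atom $\omega'$ with the same length and mark word.
\end{proposition}
\begin{proof}
We begin with the magnetization and timing models. Fix an atom $\omega=(e_1,\dots,e_K)$, and write $\omega_I$ for its restriction to a block $I$.

\medskip\noindent\emph{One factor for each block.} If $I$ has parent $J$, let $\mathcal N_I$ be the set of linked tuples of length $|I|$ that touch $\omega_J$ but do not touch $\omega_I$. If $I$ is the root, let $\mathcal N_I$ be the set of linked $K$-tuples that do not touch $\omega$. By Lemma \ref{lem:count}, $|\mathcal N_I|\le bs_{j+1}2^{O(s_j)}$ at level $j<L$, and $|\mathcal N_I|\le n2^{O(K)}$ at the root. Since $K=\Theta(\log n)$, in both cases
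\[
|\mathcal N_I|\le2^{O(|I|)}.
\]
The tuple $\omega_I$ has at least $|I|/2^b$ distinct sites. We can therefore select $r=\lceil|I|/(2^b(d+1))\rceil$ positions of $I$ at which its sites are distinct and pairwise nonadjacent. For a large enough constant $m$ we have $(m+1)^r>|\mathcal N_I|$. So some nonzero polynomial $p_I$ in the selected coordinates, of degree at most $m$ in each, vanishes at $\phi(\omega')$ for all $\omega'\in\mathcal N_I$. Choose $p_I$ by a fixed measurable rule from these points, and scale its largest coefficient to have magnitude one.

No tuple in $\mathcal N_I$ touches $\omega_I$. Under the conditioning of Lemma \ref{lem:indep}, the polynomial $p_I$ is thus fixed, while its arguments at $\omega_I$ are independent with densities $O(1/\sigma)$. Apply Lemma \ref{lem:smallball} with $\beta$ a small enough inverse polynomial to allow a union bound over all atoms and blocks. With probability at least $1-1/(8n)$, all of them satisfy
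\[
|p_I(\phi(\omega_I))|\ge(\sigma/n)^{O(|I|)}.
\]

\noindent\emph{The product.} Define
\[
p(z)=\prod_Ip_I(z_I)\cdot\prod_{l=1}^K\ \prod_{f\ne e_l,\ f\text{ touches }e_l}(z_l-\phi(f)).
\]
Since $\sum_I|I|=K(L+1)$, this polynomial has degree $O(KL)$, and $\|p\|_1\le2^{O(KL)}$. On the event of Lemma \ref{lem:sep}, $|p(\phi(\omega))|\ge(\sigma/n)^{O(KL)}$.

Let $\omega'$ be an atom with $p(\phi(\omega'))\ne0$. We show by induction on the level of a block $J$ that
\begin{equation}\label{eq:pin}
\omega'_J\text{ touches }\omega_J\quad\Longrightarrow\quad\omega'_J=\omega_J.
\end{equation}
At level zero, the linear factors enforce this. At a higher level, call a child $I$ of $J$ \emph{pinned} if $\omega'_I$ touches $\omega_J$. Since $p_I(\phi(\omega'_I))\ne0$, we have $\omega'_I\notin\mathcal N_I$. So if $I$ is pinned, then $\omega'_I$ touches $\omega_I$, and $\omega'_I=\omega_I$ by induction. Consequently, any sibling $I'$ for which $\omega'_{I'}$ touches $\omega'_I$ is also pinned. Under the hypothesis of \eqref{eq:pin} some child is pinned, and since $\omega'_J$ is linked, all of them are. This proves \eqref{eq:pin}. Finally, the root factor forces $\omega'$ to touch $\omega$, so $\omega'=\omega$.

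For an atom $(\omega,f)$ of length $K+1$, multiply $p$ by $z_{K+1}-\phi(f')$ for each of the $O(K)$ moves $f'\ne f$ that touch $\omega$. Normalizing gives the required polynomials.

\medskip\noindent\emph{The pooled model.} Here we omit the root factor, which was the only place where $K=\Theta(\log n)$ was used. Two atoms of length $K$ that do not touch have the same mark word with probability at most $q^{-K/2^b}\le n^{-4}$. There are $O(n^2)$ such pairs. So with probability $1-O(n^{-2})$, any two atoms of length $K$ with the same mark word touch, and \eqref{eq:pin} applies at the root.
\end{proof}

Until Section \ref{sec:lb}, we fix rates and groups for which Proposition \ref{prop:iso} holds.

\section{Commutator Statistics and Learning the Sites}

In this section, we define a signed measure on the atoms, estimate its moments, and use them to discover the sites.

\subsection{Brackets}

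For a move $e=(i,\xi)$, let $F_e$ be the $2^n\times2^n$ matrix with $F_e(x,x^{\oplus i})=c(e)$ whenever $x_{B(i)}=\xi$, and with all other entries zero. These matrices appear only in the analysis. A product $F_{e_1}\cdots F_{e_k}$ is nonzero exactly when the moves can be made in this order from some configuration. If $e$ and $f$ do not touch, neither changes a spin in the pattern of the other, so $F_e$ and $F_f$ commute.

Write $[U,U']=UU'-U'U$. We define the \emph{bracket} $\langle\omega\rangle$ of a tuple recursively. Set $\langle e\rangle=F_e$. If $\omega$ has length $s_{j+1}$ and is the concatenation of $\omega_1,\dots,\omega_r$, each of length $s_j$, set
\[
\langle\omega\rangle=[\cdots[[\langle\omega_1\rangle,\langle\omega_2\rangle],\langle\omega_3\rangle],\dots,\langle\omega_r\rangle].
\]
If $\omega$ has length $K$, set $\langle\omega,f\rangle=[\langle\omega\rangle,F_f]$. A bracket of length $k$ expands into a signed sum of $2^{k-1}$ reorderings of $F_{e_1}\cdots F_{e_k}$, where the permutations and signs depend only on $k$. By induction, a $K$-tuple with nonzero bracket is linked. Also, $\langle\omega,f\rangle\ne0$ requires that $f$ touch $\omega$.

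\begin{lemma}\label{lem:order}
Let $W$ and $W'$ be products of matrices of moves, with all sites in the two products distinct. Suppose that $W$ contains a move $e$ at $i$, and $W'$ contains a move $f$ at $j\in B(i)$. Then
\[
[W,W']=\begin{cases}WW'&\text{if }\xi_j(e)=\xi_j(f),\\-W'W&\text{otherwise.}\end{cases}
\]
Consequently, the bracket of a simple tuple is zero or, up to sign, a single product of its matrices.
\end{lemma}
\begin{proof}
Only $f$ changes spin $j$. So this spin equals $\xi_j(f)$ before $f$ and $-\xi_j(f)$ after it, while $e$ requires it to equal $\xi_j(e)$. This rules out one of the two orders. The last statement follows by induction, since products that do not touch commute.
\end{proof}

A \emph{route} is a sequence of $K$ distinct sites in which consecutive sites are at distance at most two. A \emph{walk} is the tuple of moves made by flipping the sites of a route in order, starting from some configuration.

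\begin{lemma}\label{lem:walk}
Every walk $\omega=(e_1,\dots,e_K)$ has $\langle\omega\rangle=F_{e_1}\cdots F_{e_K}\ne0$. If $f$ is a move at a new site that touches $\omega$ and can be made next, then $\langle\omega,f\rangle=\langle\omega\rangle F_f\ne0$. Moreover, for distinct sites $i,j$ at distance at most two, there is
\begin{enumerate}
\item a route that starts at $i$ and avoids $j$;
\item a route that starts with $i,j$;
\item a route that contains $N(j)$ and avoids $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each commutator joins two consecutive segments that touch and whose product in the given order is nonzero. Lemma \ref{lem:order} then gives both identities.

Let $G^2$ join sites at distance at most two. The graph $G^2-j$ is connected, because a path of $G$ through $j$ can skip $j$. Its degrees are at most $d^2$, and $d^{2K+2}<n-1$, so it contains a shortest path with $K$ edges starting at $i$. This proves (1). For (2), prepend $i$ to a route that starts at $j$ and avoids $i$, and drop the last site. For (3), take a shortest path $j,v_1,\dots,v_K$ in $G$. List $N(j)\setminus\{v_1\}$ and then $v_1,v_2,\dots$, and keep the first $K\ge d$ sites.
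\end{proof}

\subsection{Estimating Moments}

Call a distribution $\mu$ on $\{-1,1\}^n$ \emph{spread} if, for every $r$, every assignment to any $r$ sites has probability at least $(\kappa/3)^r$. Given such a $\mu$, viewed as a row vector, the \emph{weight} of a tuple of length $k\in\{K,K+1\}$ is
\[
w(\omega)=\mu\langle\omega\rangle\one .
\]
We always have $|w(\omega)|\le2^k$. Suppose that $\omega$ is simple with site set $S$, and that $\langle\omega\rangle=\pm W$ for a nonzero product $W$. Then $W\one$ is the product of the rates times the indicator of one assignment to $B(S)$. Hence $w(\omega)$ has the sign $\pm$, and
\begin{equation}\label{eq:heavy}
\kappa^k(\kappa/3)^{bk}\le|w(\omega)|\le1.
\end{equation}

We still need to exclude tuples that use one site too often. In the magnetization model, call a mark word \emph{admissible} if it has at most $2b$ down moves, and set $V=1$. In the other two models, every word is admissible and $V(z)=\prod_{l<l'}(z_l-z_{l'})$. Define
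\[
u(\omega)=V(\phi(\omega))\,w(\omega).
\]
\emph{If $\omega$ has an admissible word and $u(\omega)\ne0$, then $\omega$ is an atom.} As the bracket is nonzero, we only have to bound the number of moves at one site. In the magnetization model, the moves can be made in some order, and directions at each site then alternate. So a site occurs at most $4b+1\le2^b$ times. In the other models the moves are distinct, and a site has at most $2^b$ moves.

Let $\Omega_a$ be the set of atoms with an admissible word $a$, and let $v(z)$ be the vector of all monomials of degree at most $D$. We identify a polynomial $p$ with its coefficient vector, so that $p(z)=p^Tv(z)$. Writing $v_\omega=v(\phi(\omega))$, our statistics are the matrices
\[
H^a_0=\sum_{\omega\in\Omega_a}u(\omega)v_\omega v_\omega^T,\qquad H^a_l=\sum_{\omega\in\Omega_a}u(\omega)\phi(e_l)v_\omega v_\omega^T\quad(l=1,2).
\]
We measure all errors using the single parameter
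\begin{equation}\label{eq:Lambda}
\Lambda=(n/\sigma)^{C(D+\deg V)}/\varepsilon,
\end{equation}
where $\varepsilon\in(0,1)$, $\deg V$ is taken at length $K+1$, and $C$ is a large constant. By Lemma \ref{lem:count}, Proposition \ref{prop:iso} and \eqref{eq:heavy}, the following bounds hold for every spread $\mu$.
\begin{itemize}
\item The numbers of atoms, mark words and monomials are at most $\Lambda$, and $|u(\omega)|\le\Lambda$.
\item On $[-d-2,d+2]^k$, both $v$ and $V$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz with respect to $\|\cdot\|_\infty$.
\item $\Delta\ge1/\Lambda$, and $|p_\omega^Tv_\omega|\ge1/\Lambda$ for every atom.
\item If $\omega$ is simple, then $|V(\phi(\omega))|\ge1/\Lambda$. If also $\langle\omega\rangle\ne0$, then $|w(\omega)|,|u(\omega)|\ge1/\Lambda$.
\end{itemize}

\begin{proposition}\label{prop:est}
Using observation time and runtime $\Lambda^{O(1)}$, one can compute symmetric matrices $\widehat H^a_l$ such that, with probability at least $1-1/(2n)$, there is a single spread $\mu$ with $\|\widehat H^a_l-H^a_l\|\le\Lambda^{-40}$ for all $l$ and all admissible words $a$ of length $K$ or $K+1$.
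\end{proposition}
\begin{proof}
We perform $M$ consecutive experiments. Each one waits for one unit of time and then records the next $K+2$ flips. Let $\mu_r$ be the conditional law of the configuration at the end of the $r$th wait, given the full history of the chain at the start of that wait. Set $\mu=\frac1M\sum_r\mu_r$.

To see that $\mu$ is spread, run the chain with clocks of rate two, flipping site $i$ with probability $c_i(x)/2$ when its clock rings. Any given clock rings during the wait with probability $1-e^{-2}$, independently of the others. Given the clocks and the past, its last ring produces a prescribed spin with probability at least $\kappa/2$. As $(1-e^{-2})/2>1/3$, every $\mu_r$ is spread, and hence so is $\mu$.

The sum defining $H^a_l$ may be extended to all tuples with word $a$, since the added terms vanish. After expanding the bracket and permuting the summation variables, each entry is a signed sum of $2^{k-1}$ quantities of the form
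\begin{equation}\label{eq:raw}
\sum_{(g_1,\dots,g_k)\text{ with word }a'}(\mu F_{g_1}\cdots F_{g_k}\one)\,P(\phi(g_1),\dots,\phi(g_k)).
\end{equation}
Here $P$ is a known polynomial of degree at most $\deg V+2D+1$, with $\|P\|_1\le2^{\deg V}$.

Suppose that a wait ends at $x$. Let $R_0,\dots,R_k$ be the total rates at $x$ and at the next $k$ configurations. The first $k$ moves are $g_1,\dots,g_k$ with probability
\[
\frac{(F_{g_1}\cdots F_{g_k}\one)(x)}{R_0\cdots R_{k-1}}.
\]
So \eqref{eq:raw} is the expectation, for $x\sim\mu$, of
\[
\one\{\text{the observed word is }a'\}\cdot R_0\cdots R_{k-1}\,P(R_1-R_0,\dots,R_k-R_{k-1}).
\]
The second factor is a polynomial in the variables $R_l/(4n)$ with coefficient norm $\Lambda^{O(1)}$. Given the moves, the observed holding times are independent exponentials with rates $R_0,\dots,R_k$. By Lemma \ref{lem:exp} with $m=O(\log\Lambda)$, we can replace this factor by a function of the holding times that has magnitude $\Lambda^{O(1)}$ and bias at most $\Lambda^{-50}$.

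Average the resulting statistic over $M=\Lambda^{O(1)}$ experiments. By the Azuma--Hoeffding inequality and a union bound, all quantities \eqref{eq:raw} are estimated to within $2\Lambda^{-50}$ with probability at least $1-1/(4n)$. This gives the spectral norm bound. Each experiment has expected duration at most $1+(K+2)/\kappa$. By Markov's inequality, they all end by time $\Lambda^{O(1)}$ with probability at least $1-1/(4n)$.
\end{proof}

The distribution $\mu$ is random and unknown, and may be far from stationary. From now on we fix it and assume that the estimates are accurate. The rest of the analysis is deterministic.

\subsection{Identifying Consecutive Moves}

Let $\mathcal P$ be the set of unordered pairs $\{e,f\}$ of touching moves at distinct sites that can be made one after the other, in some order. Every move belongs to such a pair.

\begin{lemma}\label{lem:pairs}
In time $\Lambda^{O(1)}$, one can compute a list with one entry for each move, giving its mark and its increment to within $\Lambda^{-21}$, together with the reversal map and the set $\mathcal P$ on this list.
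\end{lemma}
\begin{proof}
Fix an admissible word $a$ of length $K$ and omit it from the notation. For each $y$ in a grid of spacing $\Lambda^{-40}$ on $[-d-2,d+2]^2$, put $Z_l=H_l-y_lH_0$ and $\widehat Z_l=\widehat H_l-y_l\widehat H_0$. Note that $\|\widehat Z_l-Z_l\|\le\Lambda^{-39}$. We \emph{accept} $y$ if some unit vector $p$ satisfies
\begin{equation}\label{eq:test}
\Lambda^6\|\widehat H_0p\|^2\ge1+\Lambda^{72}\big(\|\widehat Z_1p\|^2+\|\widehat Z_2p\|^2\big).
\end{equation}
Deciding this is an eigenvalue computation.

\medskip\noindent\emph{Every pair in $\mathcal P$ is found.} Suppose that $e$ at site $i$ can be followed by $f$ at site $j$, where $\{e,f\}\in\mathcal P$. Start from a configuration that allows this and equals $-1$ outside $B(i)\cup B(j)$. By Lemma \ref{lem:walk}(2), $(e,f)$ extends to a walk $\omega$. It has at most $2b$ down moves, so its word is admissible, and $|u(\omega)|\ge1/\Lambda$. Use this word, the grid point nearest to $(\phi(e),\phi(f))$, and $p=p_\omega$. By isolation,
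\[
H_0p=u(\omega)(p^Tv_\omega)v_\omega,\qquad Z_lp=(\phi(e_l)-y_l)H_0p .
\]
Since $\|v_\omega\|\ge1$, we get $\Lambda^{-2}\le\|H_0p\|\le\Lambda^3$, and hence $\|\widehat Z_lp\|\le\Lambda^{-36}$. The right side of \eqref{eq:test} is at most $3$ and the left side is larger, so $y$ is accepted.

\medskip\noindent\emph{Every accepted point is close to a true pair.} Suppose that \eqref{eq:test} holds. Since $\|H_0\|\le\Lambda^4$, it implies $\|Z_lp\|\le\Lambda^{-28}$ and $\|H_0p\|\ge\Lambda^{-4}$. By the second bound, some $\omega\in\Omega_a$ has $|u(\omega)p^Tv_\omega|\ge\Lambda^{-6}$. Testing against its isolating polynomial gives
\[
\Lambda^{-28}\ge|p_\omega^TZ_lp|=|\phi(e_l)-y_l|\cdot|u(\omega)p^Tv_\omega|\cdot|p_\omega^Tv_\omega|\ge\Lambda^{-7}|\phi(e_l)-y_l|.
\]
Thus $y$ is within $\Lambda^{-21}$ of $(\phi(e_1),\phi(e_2))$ in each coordinate, and these moves have marks $a_1,a_2$. Since $s_1=2$ and $\langle\omega\rangle\ne0$, we have $[F_{e_1},F_{e_2}]\ne0$. If the two sites differ, this means $\{e_1,e_2\}\in\mathcal P$. If they coincide, it means $e_2=\bar e_1$.

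\medskip
Distinct increments differ by at least $1/\Lambda$. Clustering the coordinates of all accepted points therefore gives exactly one cluster per move. Negation identifies reverses, and discarding pairs of the form $\{e,\bar e\}$ leaves $\mathcal P$.
\end{proof}

\subsection{Recovering the Sites}

At this point the moves are only numbers on a list. We next group them by site.

\begin{lemma}\label{lem:sites}
From the output of Lemma \ref{lem:pairs}, one can determine in polynomial time which moves share a site, which of those share a direction, and which sites are at distance at most two.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:order}, a pair in $\mathcal P$ can be made in exactly one order, say
\[
x\xrightarrow{\ e\ }x^{\oplus i}\xrightarrow{\ f\ }x^{\oplus\{i,j\}}.
\]
Its increments sum to $R(x^{\oplus\{i,j\}})-R(x)$. By Lemma \ref{lem:sep}, exactly one other pair in $\mathcal P$ has the same sum, namely
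\[
x\xrightarrow{\ f'\ }x^{\oplus j}\xrightarrow{\ e'\ }x^{\oplus\{i,j\}},
\]
and all remaining sums are at least $\Delta$ away. So we can match $\{e,f\}$ with $\{e',f'\}$.

The pairs $\{\bar e,f'\}$ and $\{\bar f,e'\}$ belong to $\mathcal P$. The pairs $\{\bar e,e'\}$ and $\{\bar f,f'\}$ do not, because each lies at a single site. This lets us join $e$ to $e'$ and $f$ to $f'$. Over all of $\mathcal P$, we join precisely those moves at a common site $i$ whose patterns differ in one coordinate $j\ne i$. The connected components are therefore the sets of moves with a given site and direction. Reversal pairs up the two components of each site. Finally, two distinct sites are at distance at most two exactly when some pair in $\mathcal P$ has a move at each.
\end{proof}

\section{Structure and Parameter Learning}

It remains to find the pattern and rate of each move. We read both from ratios of weights.

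\subsection{Weights, Patterns and Rates}

\begin{lemma}\label{lem:weights}
In time $\Lambda^{O(1)}$, one can compute $w(\omega)$ to within $\Lambda^{-14}$ for every simple atom $\omega$ with an admissible word.
\end{lemma}
\begin{proof}
Lemmas \ref{lem:pairs} and \ref{lem:sites} let us list $\Omega_a$. Let $U$ be the matrix with columns $v_\omega$, $\omega\in\Omega_a$, and let $\widehat U$ be the same matrix computed from the estimated increments. For every vector $y$, isolation and the Lipschitz bound give
\[
\|Uy\|\ge\max_\omega|p_\omega^TUy|\ge\|y\|_\infty/\Lambda,\qquad\|(\widehat U-U)y\|\le\Lambda^{-19}\|y\|_\infty.
\]
The column of $H_0^a$ indexed by the constant monomial is $Uu$. Its estimate is within $2\Lambda^{-18}$ of $\widehat Uu$. So the least squares solution $\widehat u$ satisfies $\|\widehat U(\widehat u-u)\|\le2\Lambda^{-18}$, and hence $\|\widehat u-u\|_\infty\le\Lambda^{-16}$. For simple $\omega$, we then divide by $V(\phi(\omega))$, which has magnitude at least $1/\Lambda$ and is known to within $\Lambda^{-20}$.
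\end{proof}

Each of these weights is zero or has magnitude at least $1/\Lambda$. So we know exactly which are zero, as well as the signs of the others.

At each site, we now declare one of its two classes of moves to be the up moves. In the magnetization model, the marks dictate the choice. In the other models we choose arbitrarily. The choices are correct after replacing $x_i$ by $-x_i$ at some sites, which changes no increment, mark or weight, and we work in these coordinates.

\begin{lemma}\label{lem:rates}
In time $\Lambda^{O(1)}$, one can compute the pattern of every move exactly and its rate to within $\Lambda^{-12}$.
\end{lemma}
\begin{proof}
\emph{Patterns.} Let $e$ be a move at $i$, and let $j\in B(i)\setminus\{i\}$. Search for a simple atom $(\omega,f)$ with an admissible word and nonzero weight, such that $\omega$ contains $e$ and $f$ is at $j$. One exists by Lemma \ref{lem:walk}(1): start from the configuration that equals $\xi(e)$ on $B(i)$ and $-1$ elsewhere, follow the route, and then flip $j$. For any such atom, Lemma \ref{lem:order} gives
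\[
\operatorname{sign}\frac{w(\omega,f)}{w(\omega)}=\xi_j(e)\,\xi_j(f).
\]
The direction of $f$ tells us $\xi_j(f)$, so we learn $\xi_j(e)$.

\emph{Rates.} Let $f$ be a move at $j$. Search for a simple atom $(\omega,f)$ with an admissible word and nonzero weight, such that the site set $S$ of $\omega$ contains $N(j)$ and $w(\omega,f)/w(\omega)>0$. One exists by Lemma \ref{lem:walk}(3): start the walk from the $x$ that equals $-1$ outside $B(j)$ and for which $x^{\oplus S}$ equals $\xi(f)$ on $B(j)$. For any such atom, write $\langle\omega\rangle=\pm W$. As the ratio is positive, $\langle\omega,f\rangle=\pm WF_f\ne0$ with the same sign. The product $W$ determines the final configuration on $B(S)\supseteq B(j)$. So $f$ can follow every execution of $W$, which gives $WF_f\one=c(f)W\one$ and
\[
c(f)=\frac{w(\omega,f)}{w(\omega)}.
\]
The error bound follows from Lemma \ref{lem:weights} and $|w(\omega)|\ge1/\Lambda$.
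\end{proof}

\subsection{Final Algorithmic Guarantees}

The complete procedure is as follows.

\medskip\noindent\textbf{Algorithm 1: LearnFromAnonymousFlips.}
\begin{enumerate}
\item Estimate the matrices $H^a_l$ from the holding times and marks (Proposition \ref{prop:est}).
\item Run the test \eqref{eq:test} on a grid to find the moves and the set $\mathcal P$ (Lemma \ref{lem:pairs}).
\item Match pairs with equal sums to find the sites (Lemma \ref{lem:sites}).
\item Solve for the weights, and read off the patterns and rates (Lemmas \ref{lem:weights} and \ref{lem:rates}).
\item Declare $j\in B(i)\setminus\{i\}$ a neighbor of $i$ if changing coordinate $j$ of a pattern at $i$ changes the estimated rate by more than $\Delta/2$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, from any initial configuration and with probability at least $1-1/n$, Algorithm 1 recovers $G$ exactly and all rates to within $\varepsilon$. In case (a), it also yields all entries of $(A,h)$ to within $\varepsilon$. Recovery is up to a permutation of the sites and, in the timing and pooled models, a sign for each spin. The observation time and runtime are $\poly(1/\varepsilon)$ times
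\[
\begin{cases}(n/\sigma)^{O(\log n\,\log^*n)}&\text{in the magnetization model,}\\(n/\sigma)^{O(\log^2n)}&\text{in the timing model,}\\(n/\sigma)^{O(1)}&\text{in the pooled model.}\end{cases}
\]
\end{theorem}
\begin{proof}
Propositions \ref{prop:iso} and \ref{prop:est} hold together with probability at least $1-1/n$. Lemma \ref{lem:rates} then gives the rates to within $\Lambda^{-12}$. The rate $c_i$ does not depend on non-neighbors, and by Lemma \ref{lem:sep}(2) each neighbor changes it by at least $\Delta$. So Step 5 is correct. In case (a),
\[
h_i+\sum_jA_{ij}\xi_j=\operatorname{artanh}\big(\xi_i(1-2c(i,\xi))\big).
\]
Rates are bounded away from $0$ and $1$, so we know the right side to within $O(\Lambda^{-12})\le\varepsilon$. Its average over $\xi$ is $h_i$, and its average against $\xi_j$ is $A_{ij}$.

The total cost is $\Lambda^{O(1)}$. In \eqref{eq:Lambda}, $D+\deg V$ is $O(\log n\,\log^*n)$, $O(\log^2n)$ and $O(1)$ in the three models, respectively.
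\end{proof}

\section{Lower Bounds}\label{sec:lb}

Throughout this section, the Glauber dynamics start from the all-minus configuration. Let $\mathsf M^T_\theta$ be the law of the magnetization on $[0,T]$ under parameters $\theta=(A,h)$. Lower bounds for this record also apply to the flip times alone.

Permutations of the sites act on monomials in the variables $A_{ij}$ and $h_i$. For an orbit $\mathcal O$, let $m_{\mathcal O}(\theta)$ be the sum of its monomials, evaluated at $n^5\theta$.

\begin{proposition}\label{prop:tv}
If $\|\theta\|_\infty,\|\theta'\|_\infty\le n^{-6}$, then for every $k\ge1$,
\[
d_{\mathsf{TV}}(\mathsf M^T_\theta,\mathsf M^T_{\theta'})\le2T\Big(3n\sum_{\deg\mathcal O\le k}|m_{\mathcal O}(\theta)-m_{\mathcal O}(\theta')|+12n^{-k}+e^{-n/8}\Big).
\]
\end{proposition}
\begin{proof}
Fix a feasible history with directions $a_1,\dots,a_r$ and holding times $\tau_0,\dots,\tau_r\le1$, where $\tau_r$ is the time since the last flip. Let $J_a$ be the matrix of the rates of flips in direction $a$, and view $R$ as a diagonal matrix. Given this history, a flip in direction $a$ occurs at rate
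\[
\Gamma_a(\theta)=\frac{\nu J_a\one}{\nu\one},\qquad\nu=\delta_{-\one}\,e^{-\tau_0R}J_{a_1}e^{-\tau_1R}\cdots J_{a_r}e^{-\tau_rR}.
\]
We claim that, whatever $r$ is, $\Gamma_a$ is analytic and bounded by $3n$ for complex $\theta$ with $\|\theta\|_\infty\le n^{-5}$.

On this polydisc, $2c_i(x)=1+O(n^{-4})$ and $R(x)=n/2+O(n^{-3})$. Let $P_l$ be the stochastic matrix, between the appropriate levels of the magnetization, that flips a uniformly random eligible site in direction $a_l$. Up to a positive scalar, $J_{a_l}e^{-\tau_lR}$ acts as $P_l$ with each entry multiplied by $1+O(n^{-3})$. A product of at most $n^2$ such factors is therefore, up to a scalar, the product $P$ of the corresponding $P_l$ with each entry multiplied by $1+O(1/n)$.

If there are exactly $n^2$ factors, any two rows of $P$ are at $\ell_1$ distance $o(1)$. To see this, couple two configurations at the same level by matching their eligible sites, with each common site matched to itself. If they disagree at $2j$ sites, then $j$ drops by one with probability at least $j/n$ and otherwise stays fixed. They thus fail to meet with probability at most $n(1-1/n)^{n^2}$.

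Now let $\rho$ be a complex row vector with $\rho\one=1$ and $\|\rho\|_1\le2$. After a group of $n^2$ factors, it is within $o(1)$ of a probability vector. After renormalizing, it again has sum one and norm at most two. A final incomplete group leaves it with sum $1+o(1)$ and norm at most $2+o(1)$. Hence $\nu\one\ne0$ and $\|\nu\|_1\le3|\nu\one|$, which proves the claim.

Expand $\Gamma_a$ as a power series in $n^5\theta$. By Cauchy's estimates, every coefficient has magnitude at most $3n$, and the homogeneous part of degree $j$ is at most $3n\|n^5\theta\|_\infty^j$. Since $\Gamma_a$ is invariant under permutations of the sites, its coefficients are constant on orbits. For the given $\theta$ and $\theta'$, this shows that
\[
|\Gamma_a(\theta)-\Gamma_a(\theta')|\le3n\sum_{\deg\mathcal O\le k}|m_{\mathcal O}(\theta)-m_{\mathcal O}(\theta')|+12n^{-k}.
\]
Couple the two records so that, while they agree, they separate at rate at most $\sum_a|\Gamma_a(\theta)-\Gamma_a(\theta')|$. The bound above applies until some holding time exceeds one. That requires one of at most $2T$ intervals $[j/2,(j+1)/2]$ to contain no flip. As $R\ge n/4$, this has probability at most $2Te^{-n/8}$.
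\end{proof}

\begin{theorem}\label{thm:lb1}
Let $\sigma=n^{-6}/4$ and $T\le n^{(\log_2n)/20-3}$. For every algorithm that observes the magnetization on $[0,T]$, there is a tree of maximum degree at most $3$ with the following property. On the $\sigma$-smoothed model obtained from couplings $n^{-6}/2$ and zero fields on this tree, the algorithm outputs an isomorphic graph with probability $o(1)$.
\end{theorem}
\begin{proof}
Let $k=\lfloor(\log_2n)/20\rfloor$, so $T\le n^{k-2}$. On models supported on trees, $m_{\mathcal O}$ vanishes unless the edges of its monomials form a forest. Such an orbit of degree at most $k$ is specified by an unlabeled forest on $2k$ vertices, together with exponents of total at most $k$ on its at most $4k$ vertices and edges. So there are at most $4^{2k}2^{5k}\le\sqrt n$ of these orbits. Each has $|m_{\mathcal O}(\theta)|\le2^k$, because $\|n^5\theta\|_1\le2$.

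Call the list of integers $\lfloor n^km_{\mathcal O}(\theta)\rfloor$ over these orbits the \emph{signature} of $\theta$. There are at most $(2(2n)^k+1)^{\sqrt n}=2^{o(n)}$ signatures. By Proposition \ref{prop:tv}, two tree models with the same signature have records at total variation distance $O(n^{-1/2})$.

Choose the tree uniformly from the $2^{\Omega(n)}$ isomorphism classes of trees of maximum degree at most $3$ \cite{Ott48}, and then perturb the parameters. Replacing the model by a fixed representative of its signature changes the success probability by $o(1)$. After this replacement, the output depends on the tree only through the signature. The success probability is then at most the number of signatures divided by the number of trees, which is $o(1)$. Some tree does no better than this average.
\end{proof}

\begin{theorem}\label{thm:lb2}
There are two non-isomorphic trees of maximum degree $3$ whose Ising models, with couplings $n^{-6}$ and zero fields, satisfy $d_{\mathsf{TV}}(\mathsf M^T_\theta,\mathsf M^T_{\theta'})=o(1)$ for $T=e^{n/10}$.
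\end{theorem}
\begin{proof}
Take a path on $n-1$ vertices and attach a leaf at position $\lfloor n/3\rfloor$ or at position $\lfloor n/2\rfloor$. Let $k=\lfloor n/4\rfloor$. The two trees contain the same number of copies of each connected graph with at most $k$ edges. So $m_{\mathcal O}(\theta)=m_{\mathcal O}(\theta')$ for all connected orbits of degree at most $k$. For a disconnected orbit, the product of the orbit sums of its components is a positive multiple of $m_{\mathcal O}$, plus a combination of orbit sums with the same degree and fewer components. By induction, equality holds for all orbits of degree at most $k$. Now apply Proposition \ref{prop:tv}.
\end{proof}

\appendix
\section{Auxiliary Tools}

The first lemma is an elementary small-ball bound in the style of \cite{CW01}, stated in terms of individual degrees.

\begin{lemma}\label{lem:smallball}
Let $Y_1,\dots,Y_r$ be independent random variables in $[-a,a]$ with densities at most $\rho$, where $a,\rho\ge1$. Let $p$ be a polynomial of degree at most $m\ge1$ in each variable, with some coefficient of magnitude at least one. Then for every $\beta>0$,
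\[
\Pr\big(|p(Y)|\le\beta^{2m}(25a\rho)^{-mr}\big)\le\beta.
\]
\end{lemma}
\begin{proof}
By Markov's inequality, it suffices to show that $\E|p(Y)|^{-1/(2m)}\le(5\sqrt{a\rho})^r$. First consider a univariate polynomial $p(z)=c\prod_t(z-\zeta_t)$ whose largest coefficient has magnitude $c_*$. Since $c_*\le|c|\prod_t(1+|\zeta_t|)$,
\[
\frac{c_*}{|p(Y)|}\le\prod_t\frac{1+|\zeta_t|}{|Y-\zeta_t|}\le\prod_t\Big(1+\frac{2a}{|Y-\operatorname{Re}\zeta_t|}\Big).
\]
The density bound gives $\E|Y-y|^{-1/2}\le2\sqrt{2\rho}$ for every real $y$. So the square root of each factor has mean at most $5\sqrt{a\rho}$. There are at most $m$ factors, and H\"older's inequality gives $\E|p(Y)|^{-1/(2m)}\le5\sqrt{a\rho}\,c_*^{-1/(2m)}$.

In general, view $p$ as a polynomial in $Y_r$. One of its coefficients is a polynomial $\tilde p(Y_1,\dots,Y_{r-1})$ that satisfies the hypothesis. Apply the univariate bound conditionally, with $c_*\ge|\tilde p|$, and use induction on $r$.
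\end{proof}

The second lemma estimates a polynomial in several rates from one exponential sample of each.

\begin{lemma}\label{lem:exp}
For every polynomial $Q$ in $k+1$ variables and every integer $m\ge1$, there is an explicit function $\widetilde Q$ with $|\widetilde Q|\le4^m\|Q\|_1$ and the following property. If $\tau_0,\dots,\tau_k$ are independent exponentials with rates $R_0,\dots,R_k\in(0,n]$, then
\[
\Big|\E\,\widetilde Q(\tau_0,\dots,\tau_k)-Q\Big(\frac{R_0}{4n},\dots,\frac{R_k}{4n}\Big)\Big|\le2^{-m}\|Q\|_1.
\]
Evaluating $\widetilde Q$ takes time $2^{O(m+k)}$ per monomial of $Q$.
\end{lemma}
\begin{proof}
By linearity, we may assume that $Q(y)=\prod_ly_l^{\alpha_l}$. Let $z_l=1-e^{-R_l/(4n)}\le1/4$. The function
\[
\psi_j(\tau)=\sum_{r=0}^j(-1)^r\binom jr\one\{\tau\ge r/(4n)\}
\]
satisfies $|\psi_j|\le2^j$ and $\E\psi_j(\tau_l)=z_l^j$. Our target has the expansion
\[
\prod_l(-\ln(1-z_l))^{\alpha_l}=\sum_{\mathbf j}a_{\mathbf j}\prod_lz_l^{j_l},\qquad a_{\mathbf j}\ge0.
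\]
Setting every $z_l=1/2$ shows that $\sum_{\mathbf j}a_{\mathbf j}2^{-|\mathbf j|}\le1$, where $|\mathbf j|=\sum_lj_l$. Take $\widetilde Q=\sum_{|\mathbf j|\le m}a_{\mathbf j}\prod_l\psi_{j_l}(\tau_l)$, which has at most $2^{m+k+1}$ terms. Then $|\widetilde Q|\le\sum_{|\mathbf j|\le m}a_{\mathbf j}2^{|\mathbf j|}\le4^m$, and the bias is at most $\sum_{|\mathbf j|>m}a_{\mathbf j}4^{-|\mathbf j|}\le2^{-m}$.
\end{proof}

\end{document}
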